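# Almost Global Stability of Cascaded PID Control of a Quadrotor UAV on SE(3) without Attitude Feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a cascade of proportional and proportional-integral loops of the kind used in multirotor autopilots. It uses neither the mass, nor the inertia, nor any derivative of the commanded attitude, and its total thrust is nonnegative. Suppose that the linear position loop is stable, that the attitude gain exceeds an explicit $H_\infty$ norm of that loop by a factor $\gamma$, and that the rate loop is sufficiently fast. We prove that one fixed set of gains then brings the vehicle to hover from almost every initial state, under constant disturbances of any size that do not exactly cancel the weight. The factor is $\gamma=2$ for the half-angle tilt error and $\gamma=1$ for a clipped tangent error. No factor below 1 suffices, even for local stability. A tracking error bound that holds through free fall is also given. The thrust and the moment are assumed to have no upper limit.

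## I. INTRODUCTION

Geometric controllers for a quadrotor unmanned aerial vehicle (UAV) compute a commanded force from the position errors and rotate the thrust axis toward it [2]. Goodarzi, Lee and Lee [1] added integral terms to this design, motivated by the fact that PID controllers were being flown without a stability analysis. Their analysis assumes a known mass and inertia, a known bound on the force disturbance, and a commanded force that never vanishes. Their moment also contains two derivatives of the commanded attitude. These depend on the acceleration and the jerk of the vehicle, and hence on the unknown disturbance. Lopez [3] identifies this need for acceleration and jerk as a critical practical limitation of cascaded geometric control.

Autopilots commonly omit these derivatives and nest four simple loops, for position, velocity, attitude and angular velocity [4], [5]. The integral terms of [1], which integrate a rate error plus a multiple of a configuration error, are exactly the integrators of such a cascade. Without the derivatives, however, the position errors feed back into the attitude error dynamics. This feedback is singular: the commanded direction turns arbitrarily fast when the commanded force passes near zero, so no attitude loop is uniformly faster than its command.

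Time-scale separation for hierarchical controllers is quantified in [6]. Global or almost global results are obtained in [7]–[9] with bounded or saturated position loops, which limit the force that can be rejected. Practical tracking through free fall is achieved in [10] by a backstepping redesign. The closest result is that of Roza, Maggiore and Scardovi [11], whose rendezvous controller has a linear outer loop and does not differentiate the commanded force. It requires the mass, the inertia and reversible thrust, has no integral action, and gives global practical stability only.

This paper proves almost global asymptotic stability of the PID cascade itself. Its main features are as follows.

1. The controller contains no model of the vehicle, and its total thrust is nonnegative.
2. The gains do not depend on the initial state or on the constant disturbances.
3. No assumption keeps the commanded force away from zero.
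4. Once the rate loop is fast enough, the condition coupling the position and attitude loops is a frequency-domain test on a linear system. For one of the two tilt errors considered, its constant is optimal.

The key observation is that, with an ideal rate loop, the tilt loop has a finite global $L_2$ gain from the *derivative of the commanded force* to the *thrust error*. This gain is unaffected by the singularity at zero force. We are not aware of an earlier almost global asymptotic stability theorem for this architecture.

Several ingredients are borrowed. The separation of tilt and heading errors follows tilt-prioritized control [12], and the half-angle error is standard [12], [13]. Attitude errors are weighted by the size of the commanded force in [11], [14]. The gain estimate uses a Hamilton–Jacobi inequality as in [15], and the argument for avoiding a singular set is Aizenman's [16].

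## II. QUADROTOR DYNAMICS MODEL

We use the model of [1]. Let $x,v\in\mathbb R^3$ be the position and velocity, $R=[b_1,b_2,b_3]\in\mathsf{SO}(3)$ the attitude, and $\Omega$ the body angular velocity. Then

$$\dot x=v,\qquad m\dot v=mge_3-fb_3+\Delta_x,\tag{1}$$

$$\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R,\tag{2}$$

where $\hat\Omega b=\Omega\times b$. The inputs are the total thrust $f\ge0$ and the moment $M\in\mathbb R^3$. The inertia $J$ is any symmetric positive-definite matrix, and its largest eigenvalue is $\lambda_M$. The disturbances $\Delta_x,\Delta_R\in\mathbb R^3$ are constant, except that $\Delta_x$ may vary in Proposition 4.

The Euclidean norm is written $|\cdot|$. The letter $C$ denotes positive constants, possibly different at each occurrence, that depend only on $m$, $J$ and the gains $k_x,k_v,k_i,c_1,c_2,a$ introduced below. They do not depend on the rate gain $k_\Omega$, the disturbances, the commands or the initial state.

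## III. ATTITUDE CONTROL LOOP

### A. Attitude Tracking Errors

Let $u\in\mathbb R^3$ be the commanded value of $fb_3$, defined in Section IV. Put

$$\rho=|u|,\qquad n=u/\rho,\qquad N=R^Tn.$$

Let $\theta\in[0,\pi]$ be the angle between $b_3$ and $n$, and let $\nu=(N\times e_3)/\sin\theta$. For a desired heading $b_{1_d}\in\mathsf S^2$ and a weight $w\in[0,1]$, the attitude error is

$$e_R=e_\theta+ye_3,\qquad e_\theta=\varphi(\theta)\nu,\qquad y=-w\,b_{1_d}\cdot b_2.\tag{3}$$

We take $\varphi=\varphi_\gamma$ with $\gamma\in\{1,2\}$, where $\theta_0=\arctan 6$ and

$$\varphi_1(\theta)=\tan\min\{\theta,\theta_0\},\qquad \varphi_2(\theta)=2\sin(\theta/2).$$

The vector $e_\theta$ is a smooth function of $N$ near $\theta=0$, where it vanishes. The error $e_R$ is bounded by 7, and it is locally Lipschitz outside the set

$$\Sigma=\{u=-\tau b_3\ \text{for some }\tau\ge0\}.$$

The angular velocity of $n$, in the body frame, is $\Omega_n=R^T(n\times\dot n)$. It is used only in the analysis. With $\xi=\Omega-\Omega_n$, we have

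$$\dot N=N\times\xi,\qquad |\dot u|^2=\dot\rho^2+\rho^2|\Omega_n|^2.\tag{4}$$

**Proposition 1.** Let $d(\theta)=\sin\min\{\theta,\pi/2\}$.

(i) There is a continuous, piecewise smooth function $\sigma$ on $[0,\pi]$, which is a smooth function of $\cos\theta$ near $\theta=0$, such that $\theta^2/C\le\sigma\le C\theta^2$, $0\le\sigma'\le C\theta$, and

$$\sigma^2+\tfrac14\sigma'^2\le\gamma^2(\varphi\sigma'-d^2).\tag{5}$$

(ii) Outside $\Sigma$, we have $\dot\theta=\nu\cdot\xi$ whenever $\theta>0$, and for almost all $t$,

$$\xi\cdot\dot e_\theta\le C|\xi|^2,\qquad |e_\theta\cdot\dot e_\theta|\le C\theta|\xi|.\tag{6}$$

*Proof.* See Appendix A.

The first bound in (6) is one-sided. The derivative $\dot e_\theta$ is unbounded near $\theta=\pi$, but its singular part has a favorable sign. Inequality (5) requires $\varphi(\pi)>0$, which is why we do not use an error of size $\sin\theta$ as in [1].

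### B. Attitude Controller

The attitude loop commands the angular velocity $-c_2e_R$, and a PI loop acts on the resulting rate error $r$:

$$r=\Omega+c_2e_R,\qquad \dot e_I=r,\qquad M=-k_\Omega r-k_Ie_I,\qquad k_I=ak_\Omega.\tag{7}$$

Here $c_2,a,k_\Omega>0$. This is the moment of [1] with $k_R=c_2k_\Omega$, with the error (3), and with the commanded angular velocity replaced by zero.

Define $\zeta=k_Ie_I-\Delta_R$ and $p=\zeta+aJ\Omega$. Then

$$J\dot\Omega=-k_\Omega r-p+aJ\Omega-\Omega\times J\Omega,\tag{8}$$

$$\dot p=-ap+a^2J\Omega-a\,\Omega\times J\Omega.\tag{9}$$

**Proposition 2.** Let $k_\Omega\ge\max\{1,28c_2\lambda_M,3a\lambda_M\}$. As long as a solution stays outside $\Sigma$, the variables $\Omega,\zeta$ are bounded in terms of their initial values and the parameters. There is a time $t_0$, bounded in terms of the same quantities, such that

$$|\Omega(t)|\le C,\qquad |p(t)|\le C\qquad\text{for }t\ge t_0.\tag{10}$$

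*Proof.* See Appendix B.

## IV. POSITION CONTROLLED FLIGHT MODE

### A. Position Tracking Errors

For a command $x_d$, let $e_x=x-x_d$ and $e_v=\dot e_x$. For positive gains $k_x,k_v,k_i,c_1$, set

$$\dot e_i=e_v+c_1e_x,\qquad u=k_xe_x+k_ve_v+k_ie_i,\qquad f=\max\{0,\,u\cdot b_3\}.\tag{11}$$

When $k_x=c_1k_v$, this is a proportional position loop feeding a PI velocity loop. A guess of the weight can be stored in $e_i(0)$, but none is needed.

Define the required force, the translational error and the thrust error by

$$F=mge_3+\Delta_x-m\ddot x_d,\qquad z=(e_x,\,e_v,\,e_i-F/k_i),\qquad \delta=u-fb_3.$$

Then $|\delta|=\rho\,d(\theta)$, so

$$\rho\theta/\pi\le|\delta|\le\rho\theta.\tag{12}$$

With $H=[k_xI,\,k_vI,\,k_iI]$, we have $u=F+Hz$ and $m\dot e_v=-Hz+\delta$. Hence, for constant matrices $A,B$ and $E=[0,0,I/k_i]^T$,

$$\dot z=Az+B\delta-E\dot F,\qquad \dot u=HAz+HB\delta.\tag{13}$$

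The term $\dot F$ cancels from $\dot u$ because $HE=I$. Let

$$K(s)=k_vs^2+(k_x+k_i)s+c_1k_i,\qquad D(s)=ms^3+K(s).$$

The eigenvalues of $A$ are the roots of $D$, and the transfer function from $\delta$ to $\dot u$ is $sK(s)/D(s)$ on each axis. Our conditions on the gains are

$$k_v(k_x+k_i)>mc_1k_i,\qquad c_2>\gamma\mu,\qquad\text{where}\quad \mu=\sup_{\omega\in\mathbb R}\left|\frac{\omega K(j\omega)}{D(j\omega)}\right|.\tag{14}$$

The first condition says that $A$ is Hurwitz. The second is a small-gain condition, since the $L_2$ gain of the ideal tilt loop from $\dot u$ to $\delta$ is at most $\gamma/c_2$. This is inequality (18) below with $r=0$.

### B. Stability of the Complete System

The closed-loop state is $(e_x,e_v,e_i,R,\Omega,e_I)$. The phrase "almost every" refers to the product of Lebesgue and Haar measures on this whole space, including the integrators. A solution is called *regular* if it exists for all $t\ge0$ and never meets $\Sigma$.

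**Proposition 3 (Hovering).** Consider (1), (2) with the controller (3), (7), (11). Fix $a>0$ and gains satisfying (14). There is $k_*$, depending only on these gains and on $m,J$, such that the following holds for every $k_\Omega\ge k_*$, every constant $x_d$, every $b_{1_d}$ and $w$, and all constant $\Delta_x,\Delta_R$ with $F=mge_3+\Delta_x\neq0$.

(i) Almost every initial state has a regular solution, and this solution is unique.

(ii) Along every regular solution,

$$e_x,e_v,\Omega\to0,\qquad b_3\to F/|F|,\qquad k_ie_i\to F,\qquad k_Ie_I\to\Delta_R.$$

(iii) Suppose also that $w>0$ and $b_{1_d}$ is not parallel to $F$. Consider the equilibrium at which $b_3=F/|F|$ and $b_1$ is the normalized projection of $b_{1_d}$ onto $F^\perp$. It is locally exponentially stable, and it attracts almost every initial state.

A single $k_*$ serves all $(m,J)$ in any compact set on which (14) holds.

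*Proof.* See Appendix C.

The same gains give a bound for moving commands, including those for which $F$ passes through zero.

**Proposition 4 (Tracking).** Take the gains of Proposition 3. Let $x_d$ be of class $C^3$, $\Delta_x$ of class $C^1$ in time, and $\Delta_R$ constant. Then almost every initial state has a regular solution. There is $\lambda\ge1/C$ such that every regular solution satisfies, for $t\ge t_0$ with $t_0$ as in Proposition 2,

$$|z(t)|+|\delta(t)|\le Ce^{-\lambda(t-t_0)}\big(|z(t_0)|+|F(t_0)|\big)+C\sup_{[t_0,t]}\Big(|\dot F|+\frac{w|F|}{\sqrt{k_\Omega}}\Big).\tag{15}$$

*Proof.* See Appendix D.

In particular, if $w=0$ and $F$ is constant, the position error decays exponentially at a rate independent of the initial state and the disturbances.

### C. Sharpness of the Gain Conditions

**Proposition 5.** Let $J=\mathrm{diag}[J_1,J_2,J_3]$, $\Delta_x=0$ and $b_{1_d}=e_1$, and let $x_d$ be constant. For either tilt error, consider the linearization at the hover with $R=I$.

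(i) If $c_2<(k_x+k_i)/k_v$, it has an eigenvalue with positive real part for all sufficiently large $k_\Omega$.

(ii) For every $\gamma'<1$, there are gains that satisfy (14) with $\gamma'$ in place of $\gamma$ and to which (i) applies.

(iii) It has an eigenvalue with positive real part whenever $k_\Omega<J_2c_2(a+k_v/m)/(a+c_2)$.

*Proof.* See Appendix E.

Thus, among conditions of the form $c_2>\gamma\mu$, the constant needed for local stability already gives almost global stability with $\varphi_1$. With $\varphi_2$, at most a factor of two is lost. Some lower bound on $k_\Omega$ is also unavoidable.

The results have the following limits.

- The threshold $k_*$ comes from conservative estimates. We do not claim that it is met by the rate gains of a particular vehicle.
- As in [1], the inputs have no upper limit. The total thrust is nonnegative, but the individual rotor thrusts are not constrained.
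- The feedback is discontinuous on $\Sigma$. Measurement noise near such a set can cause difficulties [17], and it is not analyzed here.

## V. NUMERICAL EXAMPLE

Condition (14) can be checked by hand. In SI units, let $c_1=1$, $k_v=k_x=2m$ and $k_i=m/2$, so that $K(s)=m(2s^2+2.5s+0.5)$. Then

$$\frac{2.4^2|D(j\omega)|^2-\omega^2|K(j\omega)|^2}{m^2}=\omega^2(1.76\omega^4-10.01\omega^2+24.23)+1.44>0,$$

because the quadratic in $\omega^2$ has negative discriminant. Hence $\mu\le2.4$.

With a sufficiently fast rate loop, Proposition 3 applies for $c_2>2.4$ with $\varphi_1$, and for $c_2>4.8$ with $\varphi_2$. In the setting of Proposition 5, the hover is unstable for $c_2<1.25$.

## APPENDIX

We write $k=k_\Omega$ and $c=c_2$. Differential relations hold for almost all $t$. At a corner of $\varphi$ or $\sigma$, either one-sided derivative may be used, since $\dot\theta=0$ almost everywhere on a level set of $\theta$.

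### A. Proof of Proposition 1

*a) The function $\sigma$ for $\gamma=1$.* Take $\sigma=\sin^2\theta$ on $[0,\theta_0]$. Both sides of (5) then equal $\sin^2\theta$.

On $[\theta_0,\pi]$, take $\sigma=\frac{36}{37}e^{(\theta-\theta_0)/2}$, whose values lie in $[0.97,2.32]$. Since $\varphi=6$ and $d\le1$, it suffices that $\frac{17}{16}\sigma+1/\sigma\le3$. The left side is convex in $\sigma$ and is less than $2.9$ at both ends of this range.

*b) The function $\sigma$ for $\gamma=2$.* Take $\sigma=1.1(1-\cos\theta)$ on $[0,\pi/2]$. After division by $\sin^2(\theta/2)$, inequality (5) becomes

$$12.37\cos^2\tfrac\theta2-17.6\cos\tfrac\theta2+4.84\le0.$$

This convex quadratic is negative at $\cos\frac\theta2=1$ and at $\cos\frac\theta2=1/\sqrt2$.

On $[\pi/2,\pi]$, take $\sigma=1.1e^{\theta-\pi/2}$. Then (5) reads $1.25\sigma+4/\sigma\le8\sin(\theta/2)$. The left side is convex in $\theta$ and the right side is concave, so the endpoints suffice. There the left side is below $5.02$ and $7.38$, while the right side is $4\sqrt2$ and $8$.

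In both cases the other properties of $\sigma$ are immediate.

*c) Derivative of the tilt error.* Let $0<\theta<\pi$ and $\nu^\perp=e_3\times\nu$, so that $N=\cos\theta\,e_3+\sin\theta\,\nu^\perp$. Taking the components of $\dot N=N\times\xi$ along $e_3$ and $\nu$ gives

$$\dot\theta=\xi\cdot\nu,\qquad \dot\nu=\big(\cot\theta\;\xi\cdot\nu^\perp-\xi\cdot e_3\big)\nu^\perp.$$

Therefore $e_\theta\cdot\dot e_\theta=\varphi\varphi'\,\xi\cdot\nu$, and

$$\xi\cdot\dot e_\theta=\varphi'(\xi\cdot\nu)^2+\varphi\cot\theta\,(\xi\cdot\nu^\perp)^2-\varphi\,(\xi\cdot\nu^\perp)(\xi\cdot e_3).$$

The function $\varphi$ is Lipschitz with $\varphi(0)=0$. Thus $\varphi\cot\theta$ is bounded on $(0,\pi/2]$, and it is negative on $(\pi/2,\pi)$. This proves (6) for $\theta>0$. At $\theta=0$, (6) follows from the smoothness of $e_\theta$ in $N$. ∎

### B. Proof of Proposition 2

Let $\beta=7c$, so that $|ce_R|\le\beta$. Define

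$$U=\tfrac12\Omega\cdot J\Omega+\frac{|\zeta|^2}{2ak}+\frac{2\beta}{a}|p|.$$

Since $\dot\zeta=akr$, the first two terms have derivative $-k\Omega\cdot r+c\,\zeta\cdot e_R$. We also have $|\zeta|\le|p|+a\lambda_M|\Omega|$, and (9) gives

$$\tfrac{d}{dt}|p|\le-a|p|+a^2\lambda_M|\Omega|+a\lambda_M|\Omega|^2.\tag{16}$$

Combining these and using the lower bound on $k$,

$$\dot U\le-(k-2\beta\lambda_M)|\Omega|^2+(k+3a\lambda_M)\beta|\Omega|-\beta|p|\le-\tfrac k4|\Omega|^2-\beta|p|+4k\beta^2.$$

Thus $\dot U\le-k\beta^2$ outside the set $\{|\Omega|\le5\beta,\ |p|\le5k\beta\}$, and $U\le Ck$ on that set. It follows that $U\le\max\{U(0),Ck\}$ at all times, and that $U\le Ck$ after a time at most $U(0)/(k\beta^2)$.

From then on $|\zeta|\le Ck$, so

$$\tfrac{d}{dt}\big(\tfrac12\Omega\cdot J\Omega\big)=-k\Omega\cdot r-\Omega\cdot\zeta\le-k|\Omega|^2+Ck|\Omega|.$$

Hence $|\Omega|\le C$ after a further bounded time. Then (16) gives $|p|\le C$ after another bounded time. ∎

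### C. Proof of Proposition 3

Steps a)–d) allow any $F$ of class $C^1$, so that they also apply to Proposition 4.

*a) Almost every solution is regular.* Outside $\Sigma$, the vector field is locally Lipschitz, so solutions are unique. Fix a bounded set of initial states and a time $t_1$. By Proposition 2, (13) and $|\delta|\le|F|+C|z|$, the corresponding solutions remain in one compact set up to time $t_1$, as long as they exist outside $\Sigma$. Their speed is bounded by some $L$. A solution can therefore fail to be regular only by reaching $\Sigma$ in finite time.

The kinematic equation for $R$ preserves Haar measure, and the gyroscopic term is divergence-free in $\Omega$. The error $e_R$ enters only the equations for $\Omega$ and $e_I$, and it depends on neither variable. So the divergence of the closed-loop vector field is almost everywhere

$$-\frac{k_v}{m}\mathbf 1_{\{u\cdot b_3>0\}}-k\,\mathrm{tr}J^{-1}\ \ge\ -\kappa,\qquad\kappa=\frac{k_v}{m}+k\,\mathrm{tr}J^{-1}.$$

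Let $\Phi_t$ be the flow from time 0. For any measurable set $S$ of states whose solutions avoid $\Sigma$ on $[0,t]$, Liouville's formula for locally Lipschitz fields gives

$$\operatorname{vol}\Phi_t(S)\ge e^{-\kappa t}\operatorname{vol}S.\tag{17}$$

Using $u$ as a coordinate in place of $e_i$, we see that $\Sigma$ lies in the submanifold $\{u\times b_3=0\}$, which has codimension two. Within the compact set, its $Lh$-neighborhood has volume $O(h^2)$.

A solution that starts outside $\Sigma$ and reaches it by time $t_1$ is in this neighborhood at the last multiple of $h$ before it does so. By (17), the initial states of such solutions have volume at most $(1+t_1/h)e^{\kappa t_1}O(h^2)$. Letting $h\to0$ and taking a countable union proves (i).

From now on, we consider a regular solution for $t\ge t_0$. By (10), the variables $\Omega,r,p$ are bounded by $C$.

*b) Lyapunov candidate for the translation and the tilt.* We use the strict bounded real lemma [18]. It states that, if $A$ is Hurwitz and the transfer function from $\delta$ to an output $o=C_oz+D_o\delta$ has $H_\infty$ norm less than 1, then there is $P>0$ for which $2z\cdot P(Az+B\delta)+|o|^2-|\delta|^2$ is negative definite in $(z,\delta)$.

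By (13) and (14), the lemma applies with $o=(\gamma/c)\dot u$. For $\mathcal V_1=z\cdot Pz$ and some $\eta>0$, it yields

$$\dot{\mathcal V}_1\le|\delta|^2-\frac{\gamma^2}{c^2}|\dot u|^2-2\eta(|z|^2+|\delta|^2)+C|z||\dot F|.$$

Let $\mathcal V_2=\rho^2\sigma(\theta)/c$. By (12), it is bounded above and below by constant multiples of $|\delta|^2$. Since $\nu\perp e_3$, we have $\dot\theta=\nu\cdot r-c\varphi-\nu\cdot\Omega_n$. Using (4), the Cauchy–Schwarz inequality and Young's inequality,

$$\begin{aligned}
c\dot{\mathcal V}_2&=2\rho\dot\rho\,\sigma-\rho^2\sigma'\,\nu\cdot\Omega_n-c\rho^2\varphi\sigma'+\rho^2\sigma'\,\nu\cdot r\\
&\le2\rho|\dot u|\big(\sigma^2+\tfrac14\sigma'^2\big)^{1/2}-c\rho^2\varphi\sigma'+C|\delta|\,\rho|r|\\
&\le\frac{\gamma^2}{c}|\dot u|^2+c\rho^2\Big(\frac{\sigma^2+\frac14\sigma'^2}{\gamma^2}-\varphi\sigma'\Big)+C|\delta|\,\rho|r|.
\end{aligned}$$

By (5) and $|\delta|=\rho d$, we obtain

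$$\dot{\mathcal V}_2\le\frac{\gamma^2}{c^2}|\dot u|^2-|\delta|^2+C|\delta|\,\rho|r|.\tag{18}$$

This also holds at $\theta=0$, where $\dot{\mathcal V}_2=0$ and $\delta=0$. Adding the two estimates gives, for a constant $C_1$ of the same kind as $C$,

$$\dot{\mathcal V}_1+\dot{\mathcal V}_2\le-\eta(|z|^2+|\delta|^2)+C_1\big(\rho^2|r|^2+|\dot F|^2\big).\tag{19}$$

*c) Lyapunov candidate for the rate loop.* Put $X=|z|+|\delta|+\rho|r|+|F||y|$. We have $\Omega=r-ce_\theta-cye_3$, $\rho\le|F|+C|z|$ and $|y|\le1$. Together with (4), (12) and (13), these give

$$|\dot u|+\rho|\Omega|+\rho|\xi|+\rho\theta\le CX.$$

From the definition of $f$, we have $|\dot\delta|\le2|\dot u|+2\rho|\Omega|$. Differentiating $\dot u$ in (13) then gives $|\ddot u|\le C(X+|\dot F|)$.

Let $q=\rho^2\Omega_n=R^T(u\times\dot u)$, and define

$$\mathcal V_3=\tfrac12\rho^2|r|^2-c\,q\cdot e_\theta.$$

The second term is chosen so that the unbounded derivative $\dot e_\theta$ appears only in the combinations (6). Indeed,

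$$\dot{\mathcal V}_3=\rho\dot\rho|r|^2+\rho^2r\cdot(\dot\Omega+c\dot ye_3)+c\rho^2(r-\Omega_n)\cdot\dot e_\theta-c\,\dot q\cdot e_\theta.$$

We estimate the four terms in order.

- Since $|r|\le C$, the first is at most $C|\dot u|\,\rho|r|\le CX^2$.
- By (8), (10) and $|\dot y|\le|\Omega|$, the second is at most $-(k/\lambda_M)\rho^2|r|^2+C(X^2+\rho^2|p|^2)$.
- We have $r-\Omega_n=\xi+ce_\theta+cye_3$ and $e_3\cdot\dot e_\theta=0$. By (6), the third is at most $C\rho^2(|\xi|^2+\theta|\xi|)\le CX^2$.
- We have $\dot q=q\times\Omega+R^T(u\times\ddot u)$. So the fourth is at most $C\rho\theta(|\dot u|+|\ddot u|)\le C(X^2+|\dot F|^2)$.

Next, (9) and (10) give

$$\tfrac{d}{dt}(\rho^2|p|^2)\le-2a\rho^2|p|^2+C\rho|p|\big(|\dot u|+\rho|\Omega|\big)\le-a\rho^2|p|^2+CX^2.$$

Hence there is a constant $L_1\ge1$, independent of $k$, such that $\mathcal V_4=\mathcal V_3+L_1\rho^2|p|^2$ satisfies

$$\dot{\mathcal V}_4\le-\frac{k}{\lambda_M}\rho^2|r|^2-\rho^2|p|^2+C(X^2+|\dot F|^2).\tag{20}$$

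*d) Lyapunov candidate for the complete system.* Set $\epsilon=(C_1+2)\lambda_M/k$, and define

$$\mathcal V=\mathcal V_1+\mathcal V_2+\epsilon\mathcal V_4,\qquad \mathcal D=\tfrac\eta2(|z|^2+|\delta|^2)+\rho^2|r|^2+\epsilon\rho^2|p|^2.$$

The cross term satisfies $|q\cdot e_\theta|\le C|\dot u||\delta|\le C(|z|^2+|\delta|^2)$. Therefore, for all sufficiently large $k$,

$$\tfrac1C\big(|z|^2+|\delta|^2+\epsilon\rho^2|r|^2+\epsilon\rho^2|p|^2\big)\le\mathcal V\le C\mathcal D.\tag{21}$$

Add (19) to $\epsilon$ times (20). For large $k$, every part of $C\epsilon X^2$ except the one containing $y$ is absorbed, and

$$\dot{\mathcal V}\le-\mathcal D+C\epsilon|F|^2y^2+C|\dot F|^2.\tag{22}$$

*e) Direction of the first body-fixed axis.* Now let $F\ne0$ be constant, and put $n_*=F/|F|$. Choose $R_*=[b_{1_*},b_{2_*},n_*]\in\mathsf{SO}(3)$ so that

$$b_{1_d}=\ell\,b_{1_*}+(b_{1_d}\cdot n_*)n_*,\qquad 0\le\ell\le1.$$

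Let $Q=R_*^TR$, $\chi=|b_3-n_*|$ and $G=\frac12w\ell\,\mathrm{tr}[I-Q]\ge0$. Then $\dot G=w\ell\,e_*\cdot\Omega$, where

$$e_*=\tfrac12\big(Q_{32}-Q_{23},\ Q_{13}-Q_{31},\ Q_{21}-Q_{12}\big).$$

Each of $Q_{13},Q_{23},Q_{31},Q_{32}$ and $1-Q_{33}$ has absolute value at most $\chi$. A rotation matrix equals its cofactor matrix, so

$$|Q_{21}+Q_{12}|=|Q_{12}(1-Q_{33})+Q_{13}Q_{32}|\le2\chi.$$

In addition,

$$y=-w\big(\ell Q_{12}+(b_{1_d}\cdot n_*)Q_{32}\big).\tag{23}$$

These relations imply $|w\ell e_*-ye_3|\le4\chi$. Since $\Omega\cdot e_3=r\cdot e_3-cy$,

$$\dot G\le-cy^2+|y||r|+4\chi|\Omega|\le-\tfrac c2y^2+C(|r|^2+\theta^2+\chi^2).$$

The triangle inequality gives $|F|\chi\le2|Hz|+\rho\theta$. Also $|F|\le\rho+C|z|$, and $r,\theta$ are bounded. Hence $|F|^2(|r|^2+\theta^2+\chi^2)\le C\mathcal D$, and

$$|F|^2\dot G\le-\tfrac c2|F|^2y^2+C\mathcal D.$$

Let $\mathcal W=\mathcal V+\epsilon L_2|F|^2G$. Choose $L_2$, independent of $k$, large enough to dominate the term in $y^2$ in (22). For all sufficiently large $k$,

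$$\dot{\mathcal W}\le-\tfrac12\mathcal D-\epsilon|F|^2y^2.\tag{24}$$

This is the last requirement on $k$, and it fixes $k_*$. The strict inequality defining $P$ persists under small changes of $m$, and all other constants are locally bounded in $(m,J)$. A finite cover therefore gives one $k_*$ for a compact set of parameters.

Since $\mathcal W\ge0$, inequality (24) shows that $y^2$ is integrable. Its derivative is bounded, so $y\to0$. Then (21) and (22) give $\mathcal V\to0$. Thus $z\to0$ and $\rho\to|F|>0$, and consequently $\theta,r,p\to0$. It follows that $\Omega=r-ce_R\to0$ and $\zeta=p-aJ\Omega\to0$. This proves (ii).

*f) The two equilibria.* Suppose that $w\ell>0$. By (23), $Q_{12}\to0$, and we know that $\chi\to0$. So every regular solution converges to one of two equilibria, with $Q=I$ or $Q=\exp(\pi\hat e_3)$.

Near either equilibrium, the vector field and $\mathcal W$ are smooth, and the bounds (10) hold, so (24) holds pointwise. The variables $(z,r,p,Q_{13},Q_{23},Q_{12})$ are local coordinates there. By (23) and the bound on $\chi$, the right side of (24) is at most a negative multiple of the squared distance to the equilibrium.

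Both equilibria are critical points of $\mathcal W$, because $\mathcal V\ge0$ vanishes there and $e_*=0$. If $\mathcal A$ is the linearization and $\mathcal S$ is the Hessian of $\mathcal W$, we conclude that

$$\mathcal A^T\mathcal S+\mathcal S\mathcal A<0.$$

This inequality makes $\mathcal S$ nonsingular and excludes imaginary eigenvalues of $\mathcal A$. By Lyapunov's theorem, $\mathcal A$ is Hurwitz exactly when $\mathcal S>0$.

At $Q=I$, the function $\mathcal W$ has a minimum. Hence $\mathcal S>0$, and this equilibrium is locally exponentially stable.

For the other equilibrium, consider the curve $z=0$, $r=p=0$, $Q=\exp(\psi\hat e_3)$. Along it, $\mathcal W$ is a positive multiple of $1-\cos\psi$. So $\mathcal S$ has a negative direction at $\psi=\pi$, and that equilibrium is hyperbolic and unstable. Its local stable manifold has positive codimension, and hence zero volume. A solution converging to it lies in this manifold at some integer time. By (17), the initial states of such solutions form a null set. Together with (i), this proves (iii). ∎

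### D. Proof of Proposition 4

Regularity was proved in step a) of Appendix C. By (21), (22), $|y|\le w$ and $\epsilon\le C/k$, there is $\lambda\ge1/C$ such that

$$\dot{\mathcal V}\le-2\lambda\mathcal V+C\big(|\dot F|^2+w^2|F|^2/k\big)\qquad\text{for }t\ge t_0.$$

By (10), we have $\mathcal V(t_0)\le C(|z(t_0)|+|F(t_0)|)^2$. Integrating and using the lower bound in (21) gives (15). ∎

### E. Proof of Proposition 5

Let $\vartheta$ be the pitch angle and $x_1$ the first component of $e_x$. In the linearization, the horizontal motion along $e_1$ and the pitch motion decouple from the other variables. Since $\varphi'(0)=1$, they satisfy

$$s^2x_1=-g\vartheta,\qquad \vartheta_c=\frac{K(s)x_1}{mgs},\qquad J_2s^3\vartheta=-k(s+a)\big((s+c)\vartheta-c\vartheta_c\big),$$

where $\vartheta_c$ is the commanded pitch. The characteristic polynomial of this subsystem is

$$mJ_2s^6+k(s+a)\Pi(s),\qquad \Pi(s)=ms^4+mcs^3+cK(s).\tag{25}$$

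Consider a real polynomial with leading coefficients $p_0>0,p_1,p_2,p_3$. If it has no root in the open right half-plane, then $p_1p_2\ge p_0p_3$, by the Routh–Hurwitz criterion and continuity. Applied to (25), this proves (iii).

Applied to $\Pi$, the same criterion shows that $\Pi$ has a root with positive real part if $ck_v<k_x+k_i$. As $k\to\infty$, a root of (25) converges to it. This proves (i).

For (ii), let $0<\tau<1$, and take $k_v=m\tau$, $k_x=k_i=m/2$ and $c_1=2\tau^2$. The first condition in (14) holds, and $(k_x+k_i)/k_v=1/\tau$. With $Y=\tau^2(\omega^2-\tau)^2$,

$$\left|\frac{\omega K(j\omega)}{D(j\omega)}\right|^2=\frac{\omega^2(Y+\omega^2)}{Y+\omega^2(1-\omega^2)^2}.$$

For $|\omega^2-1|\ge\frac12$, this is at most $(Y+\omega^2)/(1-\omega^2)^2$, which is bounded uniformly in $\omega$ and $\tau$.

For $|\omega^2-1|\le\frac12$ and $\tau<\frac12$, its product with $\tau^2$ is at most $\tau^2\omega^2+\omega^4/(\omega^2-\tau)^2$, which tends uniformly to 1 as $\tau\to0$.

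Hence $\limsup_{\tau\to0}\tau\mu\le1$. For any $\gamma'<1$ and small $\tau$, we can therefore choose $c>0$ with $\gamma'\mu<c<1/\tau$. ∎
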